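# Backstage: Making Targeted Corruption of Mix Servers No Better Than Random, in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horizontally scaling systems for private messaging send each message through a few servers. Their guarantees assume that the corrupted servers are chosen independently of this routing. An adversary who picks its targets can identify a Stadium user's partner by corrupting three mixchains, however many providers the system has.

This paper presents Backstage, a compiler that removes the assumption by hiding which provider plays which role. Consider an active adversary that controls the network and adaptively corrupts $t<m$ of the $m$ providers. We prove that, up to negligible error, it achieves no more against the compiled protocol than an adversary who is handed $t$ uniformly random roles of the original protocol in advance. The theorem covers any protocol whose servers have no private inputs or outputs and handle batches of bounded size. It holds in the programmable random oracle model with pairwise keys, allows the adversary to halt the system, and needs no erasures, honest majority, or oblivious transfer.

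Suppose a constant fraction of providers is honest and batches exceed a fixed polynomial in $m$. Then one version of the compiler has constant bandwidth overhead and spends $O(m)$ field operations per word. A second version, for $m$ a power of two and additional error $2^{-\lambda}$, has overhead $\lambda\cdot\mathrm{polylog}\,m$ in both bandwidth and computation. It rests on a switching network that keeps mixing while an adversary adaptively exposes most of the routes through it.

**KEYWORDS:** anonymous communication, mixnet, adaptive corruption, switching network

## 1 INTRODUCTION

Stadium [1] identifies two problems with systems such as Vuvuzela [2]. Each provider handles every message, and all users must place their trust in the same few providers. Stadium divides the work among many short mixchains and assumes that each chain contains an honest server. If a fraction $f$ of the $m$ servers is corrupted and $m$ chains of length $\ell$ are then drawn at random, this assumption fails with probability at most $mf^\ell$.

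The calculation depends on the order of events. Chains are public, so an adversary can choose its targets after they are drawn. The keys of Alice's input chain reveal her output chain. The keys of that chain reveal her dead-drop and her partner's message. The keys of one more chain reveal the partner. With $\ell=9$ this takes at most 27 corruptions, whether the system has a hundred providers or a million. The attack lies outside Stadium's threat model, but it is a natural one for an adversary with subpoenas or exploits. Other horizontally scaling mixnets [3–6] also rely on a message's few servers not all being corrupted.

Adding providers therefore increases capacity without increasing the cost of attacking a chosen user. We ask whether it can increase both, even when most providers are corrupted, without resorting to general secure computation.

We show that it can, by making the *servers* anonymous. Each role in the mixnet is played by a provider whose identity is hidden from everyone else. The adversary may know exactly which roles it wants, yet each provider it corrupts turns out to hold a random one. Hiding servers is affordable because there are few of them and each moves a large batch of data, so one secret routing decision serves many words.

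Our contributions are:

- A compiler that reduces adaptive, malicious corruption of any $t<m$ providers to random static corruption, with abort, in the random oracle model (Theorem 8.1).
- A transport for hidden roles whose integrity checks reveal nothing about who holds a role (§5, §6).
- A network of two-input switches, of depth $O(\log m\,(\lambda+\log m))$ for any constant honest fraction, that hides its permutation under adaptive exposure of entire routes (Theorem 7.2). This lets computation scale horizontally along with bandwidth.
- A corollary for messaging: a privacy guarantee that holds when every chain has an honest member also holds against targeted corruption, with essentially the same failure term $mf^\ell$ (Corollary 8.2).

Backstage has not been implemented. Its constant-bandwidth version multiplies traffic by about 17 at $f=1/4$, and its polylogarithmic version has much larger constants.

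## 2 GOALS

### 2.1 Threat Model

A *word* is an element of a prime field $\mathbb F$ with $|\mathbb F|>\max(2^\kappa,2m)$, where $\kappa$ is the security parameter. We fix $1\le t<m$ and write $h=(m-t)/m$.

**Base protocols.** A base protocol has $m$ *roles* and any number of users. A role is an efficient randomized state machine with no private input and no output other than its messages. It first emits a public key and reads a directory of all $m$ keys. In each later *step* it consumes a batch of $B$ words and emits a batch of $B$ words.

The adversary is the network: it chooses every batch a role receives and sees every batch it emits. Any encryption or authentication between roles belongs to the base protocol. Users read the directory and communicate through the adversary. Corrupted users are fixed in advance.

**Random corruption.** In this model the adversary controls a uniformly random set of $t$ roles from the start. It may choose their keys after seeing the others.

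**Targeted corruption.** The compiled protocol runs on $m$ physical *servers*. The adversary sees, delays, drops, and injects traffic. It may corrupt any server at any moment, up to $t$ in total. It then learns that server's entire history and controls it from then on. *Honest* always means not yet corrupted.

**Assumptions.** Each pair of servers shares a secret key. Messages between servers are authenticated, and users can authenticate a server's endorsement of the directory. We model a hash function $H$ as a programmable random oracle, with separate domains for its different uses. We do not model side channels, so a deployment must pad the time a server spends on a step. Any corrupted server can halt the system.

### 2.2 Privacy

**Definition 2.1.** A compiled protocol *neutralizes targeting with error $\Delta$* if, for every efficient adversary $\mathcal A$ with targeted corruption, there is an efficient adversary $\mathcal B$ against the base protocol with random corruption such that the following holds. For all user inputs, the joint distribution of the users' views and the adversary's output differs between the two executions by at most $\Delta$ in total variation.

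The base protocol only needs to be secure against static corruption.

### 2.3 Scalability

In a horizontally scaling protocol with $n$ users, $B$ is roughly proportional to $n/m$. We want each server's cost per step to be $B$ times a factor at most polylogarithmic in $m$, plus a term independent of $B$.

## 3 COMMUNICATION OVERVIEW

Each role $r$ has a public *front*, which is server $r$, and a secret *host*, which runs the role. The front sends and receives the role's network traffic and holds none of its secrets.

Hosts are connected to fronts by a switching network that all servers evaluate together. In each step, incoming batches travel down the network to the hosts, the hosts run their roles, and outgoing batches travel back up. Every batch is masked afresh at each switch. A host knows its own route, and no server knows the whole configuration.

## 4 CHALLENGES

**Cost.** Broadcasting all traffic would hide its recipients, but would multiply each server's load by $m$. Relaying through a few servers would bring back targeting. We involve every server in every switch, but give each only an $O(1/(hm))$ fraction of each batch.

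**Tagging.** The adversary can damage one server's upload and watch which role misbehaves. It can also damage one role's input and watch which server complains. Roles must therefore never react to damaged data, and complaints must be anonymous. This matters even if the system then halts, because an identified host can still be corrupted for its past secrets.

**Adaptive exposure.** Corrupting a host reveals its whole route, including the setting of every two-input switch on it. The adversary can use this to choose its next target. A mixing bound for a fixed set of exposed routes does not cover such a search.

## 5 DESIGN

### 5.1 Control Primitives

All servers follow the same sequence of operations and wait for the messages they need. They use four primitives on short inputs. In each, the adversary sees who has called, controls delivery, and learns a server's input upon corrupting it. Appendix A.1 implements them.

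- **Broadcast.** The adversary sees the message. All honest recipients obtain the same value, which is the sender's message if the sender is still honest.
- **Coin.** Once all honest servers have called, a public uniform value is drawn.
- **Sum.** Each server submits a vector. Once all honest servers have submitted, the adversary learns the total of their vectors. At any time it may publish one result of its choice. Without an attack, the result is the true total.
- **Veto.** Each server either objects or consents. Once all honest servers have done so, the adversary learns whether some honest server objects, and this answer is updated after each corruption. A server may pass only when all honest servers have consented.

### 5.2 Routes and Hops

A *network* of depth $L$ has *wires* $(d,a)$, for levels $0\le d\le L$ and $a\in[m]$. Its layer $d\ge1$ is a public partition of $[m]$ into *switches* of size $b$. A *configuration* $\sigma=(\sigma_1,\dots,\sigma_L)$ consists of permutations of $[m]$, where $\sigma_d$ preserves each switch of layer $d$.

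The *route* of server $j$ consists of the wires $(d,a_d)$ with $a_0=j$ and $a_d=\sigma_d(a_{d-1})$. Server $j$ hosts role $a_L$. The public *custodian* of wire $(d,a)$ is server $a$.

A *hop* $e$ is specified by a direction and a target wire. Up hops have targets at levels $1,\dots,L$, and down hops at levels $0,\dots,L-1$. A hop's *candidates* are the $b$ wires on the other side of the switch that it crosses. Its *owner* is the server whose route contains the target. Its *source* is the candidate on that route.

### 5.3 Coded Selection

Let $k=\lfloor(m-t+1)/2\rfloor$, so that $m/k\le2/h$. Pad $B$ to a multiple of $k$. View a batch $c$ as $k$ vectors of length $B/k$. Let $c(X)$ be the polynomial of degree less than $k$ taking these values at the *data points* $-1,\dots,-k$. Server $i$'s *piece* is $c(i)$.

The linear map $\mathrm{Dec}(z_1,\dots,z_m)$ interpolates a polynomial of degree less than $m$ through the points $(i,z_i)$ and returns its values at the data points.

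Put $Z(X)=\prod_{a=1}^k(X+a)$. For each candidate $v$ of a hop $e$, the owner draws a *selector*

$$Q_{e,v}(X)=\mathbf 1[v\text{ is the source of }e]+Z(X)R_{e,v}(X),$$

where $R_{e,v}$ is uniform of degree less than $t$. Given batches $c_v$, the polynomial $\sum_vQ_{e,v}(X)c_v(X)$ has degree at most $2k+t-2<m$. It agrees with the source batch at the data points. Hence, for any pads $P_{e,i}$,

$$\mathrm{Dec}\Big(\big(\textstyle\sum_vQ_{e,v}(i)\,c_v(i)+P_{e,i}\big)_{i\in[m]}\Big)=c_{\mathrm{source}(e)}+\mu_e,\tag{1}$$

where $\mu_e=\mathrm{Dec}(P_{e,1},\dots,P_{e,m})$ is the hop's *mask*. The result is again one batch long, so hops can be chained without expansion.

### 5.4 The Protocol

**Algorithm 1: Setup**

1. *Choose routes.* For $d=1,\dots,L$:
   - Each server draws a tag $\alpha\in\mathbb F$. It submits $(\alpha,\alpha^2,\dots,\alpha^b)$ to Sum, in coordinates reserved for the switch it is entering.
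   - From the published power sums, everyone recovers a list of $b$ tags per switch. They halt unless each list consists of distinct field elements.
   - In a Veto, a server objects if its tag is missing from its switch's list.
   - A Coin assigns each switch's tags to its level-$d$ wires by a uniform bijection. Each server follows its tag.
2. *Distribute selectors.* The owner of each hop $e$ draws its selectors and a seed $s_{e,i}\in\mathbb F$ for every server $i$. The *record* $D_{e,i}$ consists of $s_{e,i}$, the values $(Q_{e,v}(i))_v$, and a hash of these together with $(e,i)$. One Sum has coordinates reserved for each pair $(e,i)$. In them, the owner adds $D_{e,i}$ and server $i$ adds a uniform *blinder*. Server $i$ subtracts its blinder from the result and halts if the hash is wrong.
3. *Publish the directory.* Each host submits its role's public key to Sum, in that role's coordinates. In a Veto, it objects if the published key is wrong. Servers that pass endorse the list. Users accept a list endorsed by all servers.

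**Algorithm 2: Pass (up or down, in step $\tau$)**

1. The custodian of each starting wire sends every server its piece of that wire's batch.
2. Level by level, for each hop $e$, server $i$ sends the target's custodian
$$z_{e,i}=\sum_vQ_{e,v}(i)\,c_{v,i}+P_{e,i},\qquad P_{e,i}=H(s_{e,i},e,i,\tau),$$
where $c_{v,i}$ is the piece it received for wire $v$. The custodian applies Dec and distributes the pieces of the resulting batch.

**Algorithm 3: Step $\tau$**

1. Front $r$ places the incoming batch $y_r$ on wire $(L,r)$. The servers run a down pass and then Algorithm 4.
2. Server $j$, hosting role $r$, subtracts the masks of its down hops from the batch on wire $(0,j)$. It runs the role on the result and obtains $x_r$.
3. It draws a key $g_r\in\mathbb F$, computes the *seal* $G_r=H(g_r,r,\tau)$, and places
$$u_j=x_r+G_r-\sum_{\text{up hops }e\text{ of }j}\mu_e\tag{2}$$
on wire $(0,j)$. The servers run an up pass and then Algorithm 4.
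4. Each host submits $g_r$ to Sum in coordinate $r$. Front $r$ removes the seal from the batch on wire $(L,r)$ and transmits the result.

By (1), if nobody deviates and no tags collide, each role receives $y_r$ and each front transmits $x_r$.

## 6 VERIFIABLE PROCESSING

After each pass, the servers verify two properties:

- On every wire, the honest servers' pieces encode a batch.
- On every hop with an honest owner, the target batch equals the source batch plus the mask.

The first property matters because inconsistent pieces could make the second depend on the secret selector.

**Algorithm 4: Check**

1. A Coin gives a uniform Toeplitz matrix $T$ with $\nu=1+\lceil m/\kappa\rceil$ rows and $B/k$ columns.
2. Each server $i$ broadcasts the *fingerprint* $Tc_{w,i}$ for every wire $w$. Everyone halts unless, for each $w$, the $m$ fingerprints lie on a polynomial $F_w$ of degree less than $k$.
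3. In a Veto, a server objects if $F_{\mathrm{target}(e)}-F_{\mathrm{source}(e)}\ne T\mu_e(X)$ for one of its hops $e$ in this pass.

We use $\nu$ rows because the adversary may corrupt more servers after seeing $T$. The test must be sound for all subsets of servers at once.

## 7 ROUTING UNDER ADAPTIVE EXPOSURE

In the *exposure game*, a configuration is drawn uniformly. A player who knows the network repeatedly names an input and learns its entire route. Given the exposed routes, the remaining inputs of each switch are matched uniformly to its remaining outputs, independently across switches.

**Definition 7.1.** A state of the game is *$\eta$-flat* if the endpoint of every unexposed input has a conditional law within total variation $\eta$ of uniform on the unexposed endpoints. Let $\beta_\eta$ be the largest probability with which a player reaches a state that is not $\eta$-flat using at most $t$ exposures. The *leakage* of the network is $\inf_{\eta\ge0}(\beta_\eta+t\eta)$.

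A single switch of size $m$ has zero leakage, but each of its hops has $m$ candidates. To save computation we need small switches.

Define a random network $\mathcal N_M$ for powers of two $M$. The network $\mathcal N_1$ is one wire. The network $\mathcal N_M$ places two independent copies of $\mathcal N_{M/2}$ side by side and follows them with $R$ layers. Each of these layers is an independent uniform perfect matching of all $M$ wires.

**Theorem 7.2.** *Let $m$ be a power of two, let $\lambda\ge1$, and let $R=\lceil16(\lambda+2+4\log_2m)/h\rceil$. Then $\mathcal N_m$ has switches of size 2, depth $R\log_2m$, and expected leakage at most $2^{-\lambda}$.*

The recursion removes the player's freedom. One of the two halves retains at least an $h$ fraction of its inputs. By induction, exposures in that half reach the final $R$ layers in a nearly uniform order. The player essentially controls only their number, and a union bound over that number is cheap. Appendix B gives the proof.

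## 8 PRIVACY ANALYSIS

**Theorem 8.1.** *In the model of §2.1, for every base protocol, every $1\le t<m$, and every network of polynomial size, Backstage neutralizes targeting with error*
$$\Delta\le\mathrm{leakage}+\mathrm{poly}(m,L,q)\,2^{-\kappa},$$
*where $q$ bounds the number of steps and oracle queries.*

The main tool is a symmetry of executions. At any moment we can reconnect the honest servers' routes arbitrarily, then adjust their unrevealed selectors, pads, and seals so that the adversary's view stays the same. The inputs and outputs of all roles stay the same too. A simulator can therefore wait until a server is corrupted before deciding which role it held. Flatness lets it choose that role uniformly. Appendix A gives the proof.

**Corollary 8.2.** *Suppose a base protocol has $C$ chains, each of $\ell$ distinct roles. Suppose it is $(\epsilon,\delta)$-differentially private against efficient adversaries controlling any fixed set of $t$ roles that contains no whole chain. Then the compiled protocol is $(\epsilon,\delta')$-differentially private against efficient adversaries with targeted corruption of $t$ servers, where*
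$$\delta'=\delta+C(t/m)^\ell+(1+e^\epsilon)\Delta.$$

*Proof.* A random set of $t$ roles contains a chain with probability at most $C(t/m)^\ell$. Averaging over the other sets gives, for adjacent inputs $D,D'$,
$$\Pr[\mathcal B(D)=1]\le e^\epsilon\Pr[\mathcal B(D')=1]+\delta+C(t/m)^\ell.$$
Replace $\mathcal B$ by $\mathcal A$ on both sides, at a cost of $\Delta$ in each probability. ∎

The hypothesis has the form of the guarantee stated for Stadium, with $C=m$. The case $\epsilon=0$ covers cryptographic indistinguishability. We do not reprove the security of any base protocol. The chains may be fixed and public, since the compiler supplies the randomness.

## 9 COST

In a pass, each server distributes one batch per level as custodian, and answers $m$ hops per layer. Each task sends $mB/k\le2B/h$ words. The two passes thus cost at most $(8L+4)B/h$ words, and acting as a front adds $B$.

Answering hops takes $O(bB/h)$ field operations per layer. Encoding, decoding, masks, and Toeplitz products take $(B/h)\,\mathrm{polylog}\,m$ operations per layer with fast polynomial arithmetic. We count each word of oracle output as one operation.

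| Network | Words sent | Operations | Rounds | Leakage |
|---|---|---|---|---|
| One switch | $\le(1+12/h)B$ | $O(mB/h)$ | $O(1)$ | $0$ |
| $\mathcal N_m$ | $O(LB/h)$ | $(LB/h)\,\mathrm{polylog}\,m$ | $O(L)$ | $\le2^{-\lambda}$ in expectation |

*Table 1: Cost per server per step, excluding control costs and the role's own computation. In the second row, $L=O(h^{-1}\log m\,(\lambda+\log m))$.*

Control adds $O(\nu m^2L)$ words per server per step, and the same number of operations up to polylogarithmic factors. These terms are absorbed, up to such factors, once $B\ge\nu m^2$. Setup runs once, at a polynomial cost independent of $B$. Each server runs exactly one role. Users do no extra work beyond checking the directory.

## 10 RELATED WORK

**Anonymous communication systems.** Stadium, Atom, Karaoke, XRD, and Trellis [1, 3–6] scale horizontally when corruption is independent of routing. Ingo, Druschel, and Garg [7] give recent mixing bounds for parallel mixnets as a function of the compromise rate. Danezis and Clulow [8] studied adversaries who compel the servers along a path, and proposed ways to raise the cost of tracing. Hiding the location of a service is familiar from Tor [9]. The anonymous router of Shi and Wu [10] applies a fixed secret permutation to a stream of messages, using pairings, a trusted setup, and quadratic router work.

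**Hidden committees.** The idea of resisting adaptive corruption by concealing who holds a role is not ours. It underlies the work of Benhamouda et al. [11], the YOSO model [12], and role assignment by random-index PIR [13]. There, messages for hidden parties go on a broadcast channel, and a party speaks once because speaking identifies it. Our roles speak repeatedly and remain hidden, and no server reads all the traffic. We know of no earlier compiler that achieves this against a corrupted majority at constant bandwidth overhead using only a random oracle.

**Secure computation.** Generic protocols also tolerate worst-case sets of corruptions with low overhead per gate. They need an honest majority [14], or else oblivious transfer or preprocessing [13, 15, 16]. Running a mixnet inside them costs communication for its computation, including its public-key operations. Backstage pays only for the messages of the base protocol.

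**Techniques.** Equation (1) is coded private information retrieval [17], based on packed secret sharing [18], with pads added. Sum is Chaum's DC-net [19], and the power-sum encoding is used as in DiceMix [20]. Programming an oracle to explain pads after a corruption follows Nielsen [21].

Lemma B.1 is the sum-of-squares argument used for the swap-or-not shuffle [22] and for parallel mixnets [23]. The shape of $\mathcal N_m$ is that of the mix-and-cut shuffle [24], reversed. Adaptive security for those ciphers concerns queries that reveal endpoints. A recent analysis of the Thorp shuffle [25] reveals whole trajectories, but for a fixed set of labels. Theorem 7.2 allows adaptive queries that reveal whole routes in a public network.

## 11 CONCLUSION

In the random oracle model, a system can send each message through a few roles while denying the adversary any choice of which roles it corrupts. For large batches and a constant honest fraction, this costs a constant factor in bandwidth, or a polylogarithmic factor in both bandwidth and computation. We leave open whether constant bandwidth overhead and polylogarithmic computational overhead can be achieved together, and how to keep the system running when servers fail.

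## REFERENCES

[1] N. Tyagi, Y. Gilad, D. Leung, M. Zaharia, N. Zeldovich. Stadium: A distributed metadata-private messaging system. SOSP 2017.

[2] J. van den Hooff, D. Lazar, M. Zaharia, N. Zeldovich. Vuvuzela: Scalable private messaging resistant to traffic analysis. SOSP 2015.

[3] A. Kwon, H. Corrigan-Gibbs, S. Devadas, B. Ford. Atom: Horizontally scaling strong anonymity. SOSP 2017.

[4] D. Lazar, Y. Gilad, N. Zeldovich. Karaoke: Distributed private messaging immune to passive traffic analysis. OSDI 2018.

[5] A. Kwon, D. Lu, S. Devadas. XRD: Scalable messaging system with cryptographic privacy. NSDI 2020.

[6] S. Langowski, S. Servan-Schreiber, S. Devadas. Trellis: Robust and scalable metadata-private anonymous broadcast. NDSS 2023.

[7] P. Ingo, P. Druschel, D. Garg. Provable mixing properties of parallel mixnets revisited. arXiv:2611.22732.

[8] G. Danezis, J. Clulow. Compulsion resistant anonymous communications. Information Hiding 2005.

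[9] R. Dingledine, N. Mathewson, P. Syverson. Tor: The second-generation onion router. USENIX Security 2004.

[10] F. Benhamouda et al. Can a public blockchain keep a secret? TCC 2020.

[11] F. Benhamouda et al. Can a public blockchain keep a secret? TCC 2020.

[12] C. Gentry et al. YOSO: You only speak once. CRYPTO 2021.

[13] C. Gentry, S. Halevi, B. Magri, J. B. Nielsen, S. Yakoubov. Random-index PIR and applications. TCC 2021.

[14] I. Damgård, Y. Ishai, M. Krøigaard. Perfectly secure multiparty computation and the computational overhead of cryptography. EUROCRYPT 2010.

[15] Y. Ishai, M. Prabhakaran, A. Sahai. Founding cryptography on oblivious transfer – efficiently. CRYPTO 2008.

[16] V. Goyal, A. Polychroniadou, Y. Song. Sharing transformation and dishonest majority MPC with packed secret sharing. CRYPTO 2022.

[17] R. Freij-Hollanti, O. Gnilke, C. Hollanti, D. Karpuk. Private information retrieval from coded databases with colluding servers. SIAM J. Appl. Algebra Geom., 2017.

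[18] M. Franklin, M. Yung. Communication complexity of secure computation. STOC 1992.

[19] D. Chaum. The dining cryptographers problem. J. Cryptology, 1988.

[20] T. Ruffing, P. Moreno-Sanchez, A. Kate. P2P mixing and unlinkable Bitcoin transactions. NDSS 2017.

[21] J. B. Nielsen. Separating random oracle proofs from complexity theoretic proofs: The non-committing encryption case. CRYPTO 2002.

[22] V. T. Hoang, B. Morris, P. Rogaway. An enciphering scheme based on a card shuffle. CRYPTO 2012.

[23] M. Goodrich, M. Mitzenmacher. Anonymous card shuffling and its applications to parallel mixnets. arXiv:1205.1579.

[24] T. Ristenpart, S. Yilek. The mix-and-cut shuffle. CRYPTO 2013.

[25] OpenAI. Conditional permutations in a revealed switching environment. Preprint, github.com/openai/math, 2026.

*Citation corrections for §10:* the router cited as [10] is E. Shi and K. Wu, Non-interactive anonymous router, EUROCRYPT 2021. The protocols based on oblivious transfer or preprocessing are [15, 16] only.

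## A SECURITY ARGUMENTS

This appendix proves Theorem 8.1. *Negligible* means at most $\mathrm{poly}(m,L,q)\,2^{-\kappa}$. A role, wire, or hop is *hidden* while its host or owner is honest.

### A.1 Control Primitives

These constructions are standard. Every oracle input includes an identifier of the call. Each simulation runs without rewinding and fails only on an oracle collision or a correct guess of a secret word. We may therefore substitute the ideal primitives at negligible cost.

**Broadcast.** Each recipient sends everyone a hash of what it received, and accepts when all $m$ hashes agree. Every accepted value matches the one received by a server that is never corrupted.

**Coin.** Each server broadcasts a hash commitment to a random nonce, and opens it after receiving all commitments. The coin is the hash of all nonces. The simulator extracts corrupted servers' nonces from their oracle queries. It programs the coin when the last honest nonce becomes known.

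**Sum.** Each pair of servers derives a pad from its shared key. One adds it to its vector and the other subtracts it. Server 1 collects the padded vectors and broadcasts their total.

Given the pads that involve corrupted servers, any proper subset of the honest messages is uniform. All honest messages together are uniform subject to their total. The simulator samples them accordingly. Upon a corruption, it samples the newly revealed pads uniformly subject to the linear constraints imposed by the messages, the revealed input, and the honest total if that is available. It programs the oracle to match.

**Veto.** Run Sum on $\mathbb F^m$. A consenting server submits a random nonce in its own coordinate, and passes only if that nonce is published there. An objector submits a uniform vector and does not pass.

While an honest server objects or has not submitted, the honest nonces are independent of the adversary's view. So no honest server passes, except with negligible probability. The simulator uses a uniform total when there is an honest objector, and fresh nonces otherwise. When the last honest objector is corrupted, its vector is set to the honest total minus fresh nonces for the remaining servers.

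### A.2 An Idealized Execution

Experiment $E_1$ makes four changes to the real execution.

**1. Routes are drawn in advance.** Draw a uniform configuration $\sigma$. For each level $d\ge1$, draw distinct random tags for its $m$ wires. In layer $d$, an honest server uses the tag of its level-$d$ wire. Corrupted servers also have routes under $\sigma$, whatever they actually do.

When the layer's coin is drawn, all honest servers have passed the Veto, so their tags are listed. In each switch, assign the other listed tags to the corrupted servers entering it, in a fixed order. Let the coin send each server's tag to its level-$d$ wire.

Tags are exchangeable, so the tags used by the servers are independent of $\sigma_d$. Thus $\sigma_d$ is uniform given all earlier events, and so is the coin. The only change in distribution is that tags cannot collide.

**2. Pads and seals come from tables.** Draw them independently of $H$. Program $H$ to agree with the pads for $(e,i)$ once server $i$ or the owner of $e$ is corrupted. Program it to agree with a seal once the host is corrupted or Sum reveals the key.

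Before those moments, a seed enters the view only under a uniform blinder, and a key does not enter it at all. An earlier query containing either has negligible probability. A front's evaluation of $H$ on a published key counts as an adversarial query.

**3. Records cannot be altered.** If server $i$ and the owner of $e$ are both honest, $i$ accepts exactly when the published coordinates equal $D_{e,i}$ plus its blinder. In the real execution, accepting anything else requires guessing an offset from the record's hash. That hash is uniform and hidden unless the seed has been queried.

**4. Checks are exact.** Consider the moment when an honest server first receives all fingerprints of a pass. Let $I$ be the set of servers then honest, so $|I|\ge m-t\ge k$. In addition to the fingerprint test, servers halt unless the pieces held by $I$ on each wire $w$ lie on a polynomial of degree less than $k$. This polynomial defines a batch $c_w$. An owner objects exactly when one of its hops is *faulty*, meaning
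$$c_{\mathrm{target}(e)}\ne c_{\mathrm{source}(e)}+\mu_e.$$

All honest pieces and masks are fixed before $T$ is drawn. For a fixed set $I$, a violated parity check or a faulty hop gives a fixed nonzero vector. A uniform Toeplitz matrix maps it to zero with probability $|\mathbb F|^{-\nu}\le2^{-m-\kappa}$. A union bound over all sets $I$, wires, and hops shows that this change is negligible.

Hence $E_1$ is negligibly far from the real execution.

We also adopt two conventions that do not affect its distribution. First, the coins of a role and its seal keys are attached to the role, and selector randomness and seeds are attached to the hop. Second, when the first honest server passes the Veto of a down pass, we run *all* hidden roles $r$ on $y_r=c_{(L,r)}$. No hidden hop is faulty at that moment, so this is the input any honest host computes if it proceeds.

The *tape* of $E_1$ lists all its random choices, including $\sigma$, the tables, and the unprogrammed oracle. It is uniform on a finite set. The *transcript* consists of the adversary's view, all pieces and answers $z_{e,i}$ sent or received by honest servers, and the roles' public keys, inputs, and outputs.

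### A.3 Relinking

**Lemma A.1.** *Stop $E_1$ at any moment, on a tape with configuration $\sigma$. Let $\sigma'$ agree with $\sigma$ on the routes of all corrupted servers. There is a tape with configuration $\sigma'$ that produces the same transcript up to that moment, with the same coins for the roles, the users, and the adversary. It can be computed efficiently without reading the roles' coins. The map from $\sigma'$ to $\sigma$ is its inverse.*

*Proof.* The two configurations have the same hidden wires, hops, and roles. In this proof, *honest* refers to the stopping moment. We change four parts of the tape.

*(a) Selectors.* At most $t$ servers are corrupted. By interpolation, fix a polynomial $\Lambda=1+ZR_0$, with $\deg R_0<t$, that vanishes at all of them. For each hidden hop set
$$Q'_{e,v}=Q_{e,v}+\big(\mathbf 1[v=\mathrm{source}'(e)]-\mathbf 1[v=\mathrm{source}(e)]\big)\Lambda.$$
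This is a selector for the new source, and its random part has been translated. Its values at corrupted servers are unchanged.

*(b) Blinders.* For hidden $e$ and honest $i$, recompute the record. Change the blinder so that their sum stays fixed.

*(c) Pads.* For hidden $e$, honest $i$, and every step in which $i$ has already sent $z_{e,i}$, set
$$P'_{e,i}=P_{e,i}+\sum_v\big(Q_{e,v}(i)-Q'_{e,v}(i)\big)c_{v,i}.$$

*(d) Seals.* In every step in which the hidden roles have been run, (2) defines $u_j$ for each honest $j$, whether or not it has been sent. If $j$ hosts $r'$ under $\sigma'$, set
$$G'_{r'}=u_j-x_{r'}+\sum_{\text{up hops }e\text{ of }j\text{ under }\sigma'}\mu'_e.$$

We first show that in any pass whose batches $c_w$ have been defined, every hidden hop satisfies
$$c_{\mathrm{source}'(e)}+\mu'_e=c_{\mathrm{source}(e)}+\mu_e.\tag{3}$$
Consider $\sum_vQ_{e,v}(i)c_v(i)+P_{e,i}$ for each $i\in[m]$. An honest $i$ belongs to $I$ and has finished the pass, so this is the answer it sent. It is unchanged by (c). For corrupted $i$, none of its terms changes. Applying (1) to both tapes proves (3). In particular, the set of faulty hidden hops is unchanged.

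Now replay the execution on the new tape. We check that each event is reproduced.

- **Messages.** Answers on hidden hops are preserved by (c), and uploads by (d). Answers on other hops use unchanged data. All remaining pieces and fingerprints are functions of earlier messages.
- **Sums and coins.** The honest servers' total of tag powers, public keys, or seal keys depends only on which wires and roles are hidden. Totals of records are preserved by (b). Servers corrupted since a call have unchanged submissions, so earlier totals are preserved too. The setup coins depend only on the lists, the tags attached to wires, and the corrupted routes.
- **Halts and vetoes.** Acceptance of records is preserved by (b), and other halting decisions depend only on the transcript. Some honest server objects exactly when a hidden tag is missing, a hidden role's key is wrong, or a hidden hop is faulty. These conditions are unchanged, as are the votes of servers corrupted since the call.
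- **Roles.** Their inputs are determined by the pieces, and their coins are unchanged.
- **Oracle answers.** No programmed pad was changed, nor any seal of a corrupted host. Suppose the key of a hidden role $r'$ has been revealed. Then the Veto of that up pass succeeded, so no hidden hop is faulty under either configuration. Summing along the new route gives $G'_{r'}=c_{(L,r')}-x_{r'}$. Summing along the old route gives the same expression for $G_{r'}$.
- **Corrupted states.** A corrupted server's route, role, selectors, records, and blinders are all unchanged.

So the transcript is the same. Each of (a)–(d) is undone by exchanging $\sigma$ and $\sigma'$, and none reads the roles' coins. ∎

### A.4 The Reduction

Experiment $E_2$ runs $E_1$ with one addition. Whenever $\mathcal A$ asks to corrupt a server $j$, it first draws $\sigma'$ uniformly among the configurations consistent with the routes already corrupted. It applies Lemma A.1 and then reveals $j$'s state.

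Group the tapes by their transcript up to this request and by the corrupted routes. Within a group, the lemma gives bijections between the sets of tapes having each consistent configuration. Resampling therefore leaves the tape uniform and preserves the past. By induction over corruptions, $E_2$ and $E_1$ have the same distribution.

Experiment $E_3$ instead draws a uniform hidden role $r$. It then draws $\sigma'$ uniformly subject to the further condition that $j$ hosts $r$, and stops if this is impossible.

In $E_2$, each new route is drawn from its conditional law given the earlier ones. The routes thus follow the exposure game against some randomized player. In an $\eta$-flat state, a step of $E_2$ can be coupled to a step of $E_3$ with failure probability at most $\eta$. Hence the experiments differ by at most $\beta_\eta+t\eta$.

The sampling in $E_3$ is efficient. Given the exposed routes, $j$'s route is a Markov chain on $m$ states. We condition it on its endpoint by dynamic programming, and then fill in each switch uniformly.

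The roles revealed in $E_3$ form a prefix of a uniform ordering, which can be drawn in advance. Adversary $\mathcal B$ receives its random set $S$ of $t$ roles, orders it uniformly, and runs $E_3$ with that ordering. It runs the roles in $S$ itself, honestly until they are revealed, so it can supply their states. It obtains the other roles' keys and outputs from the base execution, and relays all user traffic.

When the directory Veto succeeds, all hidden roles have their correct keys. So $\mathcal B$ can register the same directory in the base execution. Relinking never changes a role's inputs or outputs and never reads its coins, so $\mathcal B$ needs no rewinding. It reproduces $E_3$. Taking the infimum over $\eta$ proves Theorem 8.1. ∎

## B MIXING PROOFS

### B.1 A Fixed Set of Exposed Routes

**Lemma B.1.** *Consider $R$ independent uniform perfect matchings on $M$ wires, with uniform switch settings. Fix a set $U$ of $u$ inputs and $j\in U$. Let $p$ be the law of $j$'s endpoint given the matchings and the routes of all inputs outside $U$. Its expected total variation distance from uniform on the $u$ remaining endpoints is at most $\frac12\sqrt u\,e^{-uR/(4M)}$.*

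*Proof.* Let $p_s$ be the conditional law after $s$ layers. It depends only on the matchings and exposed routes in those layers. Put $\Phi_s=\sum_a(p_s(a)-1/u)^2$, summed over the $u$ unexposed wires. Then $\Phi_0\le1$.

If an unexposed wire is matched to an exposed one, its mass only moves. If two unexposed wires $a,a'$ are matched, their masses are averaged. This decreases $\Phi_s$ by $(p_s(a)-p_s(a'))^2/2$.

Each pair is matched with probability $1/(M-1)$, and $\sum_{\{a,a'\}}(p_s(a)-p_s(a'))^2=u\Phi_s$. Therefore
$$\mathbb E\,\Phi_{s+1}=\Big(1-\frac{u}{2(M-1)}\Big)\mathbb E\,\Phi_s.$$
The distance is at most $\frac12\sqrt{u\Phi_R}$ by Cauchy–Schwarz. Jensen's inequality finishes the proof. ∎

### B.2 Proof of Theorem 7.2

Put $\gamma=\sqrt m\,e^{-hR/8}$ and $\eta=m\sqrt\gamma$. For each wiring of $\mathcal N_M$, consider the largest probability with which a player reaches a state that has at least $hM$ unexposed inputs and is not $\eta$-flat. Let $\beta(M)$ be its expectation over wirings. Clearly $\beta(1)=0$. We show, for $2\le M\le m$, that
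$$\beta(M)\le2\beta(M/2)+M\eta+2M^3\gamma/\eta.\tag{4}$$

Fix an optimal deterministic player for each wiring. Call the last $R$ layers the *top*. A state is *top-flat* if the exposed routes, restricted to the top, form an $\eta$-flat state of the top. Such a state is $\eta$-flat, because each endpoint law is a mixture of endpoint laws from inputs of the top.

If at least $hM$ inputs are unexposed, one half has at least $hM/2$ of them. Let $E$ be the event of reaching a state that is not top-flat and has at least $hM/2$ unexposed inputs in the left half. We bound $\Pr[E]$; the same bound holds for the right half. Stop the player before the left half would fall below this threshold.

**Randomizing the left half.** Draw an independent uniform ordering $\rho$ of the left copy's outputs. Modify the game so that the $a$th query in the left half leaves that copy at $\rho(a)$. Its route within the copy is drawn from the true conditional law given this endpoint, and the game stops if no such route exists. The route continues through the top according to the true configuration.

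In the original game, the player, the right copy, and the top together form a randomized player against the left copy. While that copy is in an $\eta$-flat state, each answer can be coupled to the modified answer with failure probability at most $\eta$. Writing $\Pr'$ for the modified game,
$$\Pr[E]\le\beta(M/2)+M\eta/2+{\Pr}'[E].\tag{5}$$

**Analyzing the top.** In the modified game, fix all randomness except the top's matchings and switch settings. The game is now a deterministic procedure that sees the matchings and adaptively queries routes of the top. Let $\mathcal G_s$ consist of the matchings and the first $s$ answers. Given $\mathcal G_s$, the unexposed switches are independent and uniform.

For $0\le a\le(1-h)M/2$, let $U_a$ be the set of left wires outside $\{\rho(1),\dots,\rho(a)\}$. This is a fixed set of at least $hM/2$ inputs of the top. Choose some $j_a\in U_a$.

For $0\le s<M$ and an input $j$ of the top, let $A=A(s,a,j)$ be the event that all of the following hold:

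- the game answers at least $s$ queries;
- exactly $a$ of the first $s$ are in the left half;
- $j$ is still unexposed after these $s$ queries.

Let $\mathcal F$ consist of the matchings and the routes of all top inputs outside $U_a\cup\{j\}$. From $\mathcal F$ we can replay the game until it queries a wire in $U_a\cup\{j\}$. If that happens within $s$ queries, $A$ fails. Thus $\mathcal F$ determines whether $A$ occurs, and on $A$ it determines $\mathcal G_s$. The event $A$ is also determined by $\mathcal G_s$.

It follows that, on $A$, the endpoint laws given $\mathcal G_s$ are conditional averages of the endpoint laws given $\mathcal F$. Write $p_j^{\mathcal G_s}$ and $p_j^{\mathcal F}$ for these laws. By convexity, and Lemma B.1 applied to both $j$ and $j_a$ with $U=U_a\cup\{j\}$,
$$\mathbb E\big[\mathbf 1_A\,d_{TV}(p_j^{\mathcal G_s},p_{j_a}^{\mathcal G_s})\big]\le\mathbb E\,d_{TV}(p_j^{\mathcal F},p_{j_a}^{\mathcal F})\le\gamma.$$

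By Markov's inequality, the probability that $A$ occurs and the distance on the left exceeds $\eta/2$ is at most $2\gamma/\eta$. There are at most $M^3/2$ triples $(s,a,j)$. So, except with probability $M^3\gamma/\eta$, in every state reached the unexposed inputs of the top have endpoint laws within $\eta$ of one another.

The average of these laws is exactly uniform on the unexposed endpoints, because the top applies a permutation. Every such state is therefore top-flat, and ${\Pr}'[E]\le M^3\gamma/\eta$. Substituting in (5) and adding the two halves proves (4).

**Solving the recurrence.** Divide (4) by $M$ and sum over $M=2,4,\dots,m$. This gives
$$\beta(m)\le m\log_2m\,\big(\eta+2m^2\gamma/\eta\big)=3m^2\log_2m\,\sqrt\gamma.$$
A state with at most $t$ exposures has at least $hm$ unexposed inputs. The expected leakage is therefore at most
$$\beta(m)+m\eta\le4m^3\sqrt\gamma\le4m^4e^{-hR/16}\le2^{-\lambda}.\qquad∎$$
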